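# Hardest Instances of End-to-End Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard example of the failure of end-to-end training asks for the parity of $k$ labels, each produced by the same linear classifier on one of $k$ independent Gaussian inputs. We ask which other correlations between the inputs, and which other rules for combining the labels, hide the classifier equally well. We show that the rule must be parity and that the correlation matrix must be the Gram matrix of a root system. Equivalently, a Boolean function of $k$ homogeneous halfspaces is orthogonal to all polynomials of degree below $k$ exactly when it alternates over the chambers of a reflection group with $k$ mirrors. This characterization is stable, at the optimal rate. If the final label may be unbalanced, parity is still forced, and inputs in general position admit just one more family and two sporadic examples.

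## 1 Introduction

Lower bounds for gradient-based learning usually rest on one carefully chosen family of targets. Such a bound shows that training can fail. It does not tell us whether the family is typical, or what else fails as badly.

We study this issue for the end-to-end problem of Shalev-Shwartz, Shamir and Shammah [16]. The input is a tuple of $k$ independent standard Gaussian vectors in $\mathbb R^d$, which stand for images. An unknown unit vector $u$ gives each of them the label $\operatorname{sign}\langle u,x_j\rangle$, and the learner sees only the product $h_u$ of these labels. The bound on the gradient in [16] comes from the inequality

$$|\mathbb E[h_uh_v]|\le|\langle u,v\rangle|^k\qquad\text{for all unit }u,v. \tag{1}$$

The items in a real tuple are seldom independent. They may be frames of one video, or they may have been normalized together. *For which correlations between the inputs, and which rules for combining their labels, does (1) still hold?*

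Section 2 sets up the model and computes the order of the gradient signal for every correlation matrix and every rule. For almost every correlation matrix, the power of $d$ in the signal does not grow with $k$.

Section 3 answers the question. Inequality (1) holds if and only if the rule is parity and the inputs are correlated like the roots of a finite reflection group. For each $k$ there are finitely many such correlation matrices, and independence is the only nonsingular one. Symmetry has often been used to construct hard learning problems. Our result is a converse: at the extreme level of hardness, symmetry is the only source.

Section 4 allows the final label to be unbalanced. Here we classify the hardest instances whose inputs are in general position. Two unexpected examples appear, given by the diagonals of the cube and of the icosahedron.

Section 5 proves that the low-degree part of the target is comparable in size to the distance from the nearest root system. One consequence is that the strength of the failure in [16] survives correlations of order $d^{-1/2}$, and no larger vanishing correlations.

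Exactly solvable examples take the place of experiments throughout. The proofs are in the appendices.

## 2 Correlated Tuples

An *instance* consists of a $k\times k$ correlation matrix $\Sigma$, possibly singular, and a rule $\phi:\{\pm1\}^k\to\{\pm1\}$. The inputs $x_1,\dots,x_k\in\mathbb R^d$, where $d\ge2$, are centered and jointly Gaussian with $\mathbb E[x_ix_j^\top]=\Sigma_{ij}I_d$. The target is

$$h_u(x)=\phi\big(\operatorname{sign}\langle u,x_1\rangle,\dots,\operatorname{sign}\langle u,x_k\rangle\big).$$

Each $x_j$ is standard Gaussian, so learning $u$ from the label of a single input is the same easy problem in every instance.

Let $r$ be the rank of $\Sigma$, and let $a_1,\dots,a_k\in\mathbb R^r$ be unit vectors with Gram matrix $\Sigma$. Write $\ell_j(z)=\langle a_j,z\rangle$ and $H_j=a_j^\perp$, and let $\sigma_j$ be the reflection in $H_j$. The components of $\mathbb R^r\setminus\bigcup_jH_j$ are the *chambers*. Set

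$$P=\prod_j\ell_j,\qquad R_j=P/\ell_j,\qquad y=\operatorname{sign}P,\qquad f=\phi(\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_k).$$

The parity rule corresponds to $f=y$. Expectations, norms and orthogonality of functions of $z$ refer to the standard Gaussian measure, and null sets are ignored.

Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $f$, so that $\sum_jW_j=1$. We may write $x_j=Xa_j$ for a $d\times r$ standard Gaussian matrix $X$. Then $h_u=f(X^\top u)$, and Mehler's formula gives

$$\mathbb E[h_uh_v]=\sum_{j\ge0}W_j\langle u,v\rangle^j. \tag{2}$$

The *exponent* of the instance is $e=\min\{j\ge0:W_j>0\}$. For nonconstant $f$, the *centered exponent* is $e_+=\min\{j\ge1:W_j>0\}$.

### 2.1 Example

Take the parity of three inputs with common correlation $\rho\in[-\frac12,1)$. Given that one of the $\ell_j$ vanishes, the other two have correlation $\rho/(1+\rho)$. Lemma 3 in Appendix B and the arcsine formula for Gaussian signs then give

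$$W_1=3\Big(\frac2\pi\Big)^3(1+2\rho)\arcsin^2\frac{\rho}{1+\rho}. \tag{3}$$

So the exponent is $1$, except at two values of $\rho$ where it is $3$. One of them is $\rho=0$. The other is $\rho=-\frac12$, where the three inputs sum to zero.

### 2.2 Analysis

For the square loss, the gradient of the objective at a predictor $p_w$ depends on $u$ only through $\mathbb E[h_u\nabla_wp_w]$. Two measures of this vector appear in [16]: its squared norm, called the signal, and its variance over a uniformly random $u$. Define

$$S_d=\sup_{\mathbb E g^2\le1}\mathbb E_u\big(\mathbb E_x[h_ug]\big)^2,\qquad V_d=\sup_{\mathbb E g^2\le1}\operatorname{Var}_u\big(\mathbb E_x[h_ug]\big).$$

These are the largest mean signal and the largest variance among predictors with $\mathbb E\|\nabla_wp_w\|^2\le1$.

**Theorem 1.** *Let $M_0=1$ and $M_i=\frac{1\cdot3\cdots(2i-1)}{d(d+2)\cdots(d+2i-2)}$. For every instance,*

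$$\frac12\sum_{j\ge0}W_jM_{\lceil j/2\rceil}\le S_d\le\sum_{j\ge0}W_jM_{\lceil j/2\rceil},$$

$$\frac13\sum_{j\ge1}W_jM_{\lfloor j/2\rfloor+1}\le V_d\le\sum_{j\ge1}W_jM_{\lfloor j/2\rfloor+1}.$$

*In particular, a fixed instance with nonconstant $f$ has $S_d=\Theta(d^{-\lceil e/2\rceil})$ and $V_d=\Theta(d^{-\lfloor e_+/2\rfloor-1})$.*

The proof, a standard computation with spherical harmonics, is in Appendix A.1. For the parity of independent inputs it gives $S_d\le(k/d)^{\lceil k/2\rceil}$. The argument in [16, Theorem 3] gives $O(\sqrt{k\log d/d})^k$.

For parity, $W_j$ vanishes unless $j\equiv k\pmod 2$. Hence $e<k$ implies $S_d=\Omega(d^{-(k-1)/2})$. The bound of [16] on the signal therefore extends to a given $\Sigma$ exactly when $e\ge k$. Large exponents are rare:

**Lemma 1.** *For Lebesgue-almost every $\Sigma$, every nonconstant rule has $e_+\le2$.*

The proof is in Appendix A.2.

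The centered exponent is the information exponent of [6], adapted to sequences in [3]. For binary labels it is also the first generative leap of [9], where the parity of independent Gaussian signs is a basic example. Bardone and Goldt [5] showed, in a different model, that correlated latent variables can lower the exponent. These works compute the exponent of a given problem or derive its consequences. We now ask which problems attain the largest exponent.

## 3 Root Systems

Call $(a_1,\dots,a_k)$ a *root configuration* if the hyperplanes $H_j$ are distinct and every $\sigma_i$ permutes them. Its Gram matrix is a *root matrix*.

### 3.1 Examples

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors.

- **Independent inputs.** Taking $x_j=g_j$ gives the root matrix $I$.
- **Comparisons.** Take the $k=\binom n2$ differences $(g_i-g_j)/\sqrt2$ with $i<j\le n$. The parity of their labels is the sign of the permutation that sorts $g_1,\dots,g_n$ by decreasing score.
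- **Rotations.** Take $x_j=\cos(\pi j/k)g_1+\sin(\pi j/k)g_2$. For $k=3$ this is, up to signs, the case $\rho=-\frac12$ of (3).

The classification of finite reflection groups [13, Chapter 2] supplies the full list. A root configuration is an orthogonal union of configurations of the following types.

| Type | $A_n$ | $B_n$ | $D_n$ | $I_2(m)$ | $H_3$ | $F_4$ | $E_6$ | $H_4$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|---|---|---|---|---|
| Inputs | $\binom{n+1}2$ | $n^2$ | $n(n-1)$ | $m$ | 15 | 24 | 36 | 60 | 63 | 120 |

### 3.2 Analysis

Our main result is that there are no other solutions.

**Theorem 2.** *For any instance, the following are equivalent.*

1. *Inequality (1) holds.*
2. *$f$ is orthogonal to every polynomial of degree less than $k$.*
3. *$\Sigma$ is a root matrix and $f=\pm y$.*

The condition $f=\pm y$ says that, up to one global sign, $\phi$ agrees with parity on the label patterns that can occur. For example, majority satisfies it when three inputs sum to zero.

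The proof is in Appendix A.4. It first identifies the rule and then the correlations. The first step holds for real-valued functions as well.

**Lemma 2.** *Let $F$ be a nonzero function that is constant on each chamber and orthogonal to every polynomial of degree less than $k$. Then the hyperplanes are distinct, and $FP$ has the same strict sign on all chambers.*

The proof is in Appendix A.3. Such an $F$ correlates with $P$, so the instances in Theorem 2 do have the largest possible exponent. In the plane, the lemma follows from the Sturm–Hurwitz theorem on sign changes of periodic functions. In higher rank we use the degree of a map in place of a count of sign changes.

The second step uses the test function $(P+P\circ\sigma_i)/\ell_i^2$. It is a polynomial of degree at most $k-2$, and it has positive correlation with $y$ unless $\sigma_i$ permutes the hyperplanes.

Several ingredients have precedents. The implication from 3 to 2 rests on the classical fact that an alternating polynomial is divisible by the product of the roots [13, Section 3.13]. The same cancellation underlies the pizza theorem of [11]. Coordinate sign changes and planar rotations give the lower bounds for neural networks in [12] and [10].

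The closest converse results characterize reflection arrangements by harmonicity of $P$ (see [1, 14]), by equality in the strong polarization inequality [14], and by equality of all chamber volumes [8]. Our hypothesis concerns only the low moments of an unknown Boolean function on the chambers.

The map in the proof of Lemma 2 comes from Aomoto and Forrester [2]. Ouimet and Greaves [15] used it, together with the quadratic identity (5) below, to prove the Gaussian product inequality. Both [15] and [14] contain an orthogonality relation between its branches, with the same determinant as ours. We also allow the parameters of the map to be negative, which yields an orthogonality relation between whole chambers.

## 4 Unbalanced Labels

Inequality (1) forces the final label to be balanced. A bias, however, reveals nothing about $u$, and $W_0$ does not affect the order of $V_d$. It is therefore natural to ask only that $e_+\ge k$.

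We say that the inputs are in *general position* if the hyperplanes are distinct and any $r$ of the vectors $a_j$ are linearly independent. This includes every nonsingular $\Sigma$.

### 4.1 Example

Draw $k\ge3$ independent inputs, subtract their mean from each, and rescale. The resulting inputs are in general position, with $\Sigma_{ij}=-1/(k-1)$ for $i\ne j$.

For $k=3$ this is a root matrix. For $k=4$ it is not: the $a_j$ lie along the diagonals of a cube. Nevertheless, the next theorem shows that parity has $e_+=4$ there. It also shows that centering lowers the exponent for every $k\ge5$.

### 4.2 Analysis

**Theorem 3.** *If $f$ is nonconstant and $e_+\ge k$, then $e_+=k$, the hyperplanes are distinct, and $f=\pm y$. If in addition $k$ is odd, then $\Sigma$ is a root matrix.*

*For inputs in general position, parity has $e_+=k$ exactly in the following cases:*

- *(a) $\Sigma=I$;*
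- *(b) $r=2$, and $y$ is invariant under rotation by $2\pi/k$;*
- *(c) $k=4$, and the $a_j$ lie along the four long diagonals of a cube;*
- *(d) $k=6$, and the $a_j$ lie along the six long diagonals of a regular icosahedron.*

The proof is in Appendix A.5. For even $k$, case (b) is a one-parameter family: two systems of $k/2$ equally spaced lines, turned against each other. In cases (c) and (d), the label tells whether $z$ points at a triangular face of the cuboctahedron or of the icosidodecahedron.

The proof applies Theorem 2 inside each hyperplane. In rank three, this produces great circles that cut one another into equal arcs. We exclude all but two of the resulting configurations by Galois conjugation, a familiar device in the theory of reflection groups.

## 5 Stability

We return to the parity rule and ask what happens near a root matrix. Regard the $a_j$ as vectors in $\mathbb R^k$, and define

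$$\Delta(\Sigma)=\min_{a^*}\max_j\|a_j-a_j^*\|,$$

where $a^*$ ranges over the root configurations in $\mathbb R^k$. This quantity depends only on $\Sigma$.

### 5.1 Example

The right side of (3) vanishes quadratically at $\rho=0$, but only linearly at $\rho=-\frac12$. Measuring the distance between vectors accounts for the difference. Near the first point $\Delta\asymp|\rho|$, and near the second $\Delta\asymp\sqrt{1+2\rho}$. In both cases $W_1\asymp\Delta^2$.

### 5.2 Analysis

**Theorem 4.** *For every $k\ge2$ there are constants $c,C>0$ such that, for the parity rule and every $\Sigma$,*

$$c\,\Delta(\Sigma)^2\le\sum_{j<k}W_j\le C\,\Delta(\Sigma)^2.$$

*Moreover, with $\epsilon=\max_{i\ne j}|\Sigma_{ij}|$, for every $d\ge2$,*

$$c\big(1+d\,\Delta(\Sigma)^2\big)\le\frac{S_d(\Sigma)}{S_d(I)}\le C(1+d\epsilon^2)^{\lfloor k/2\rfloor}.$$

The proof is in Appendix A.6. For odd $k$ we have $V_d=S_d$, so the same bounds hold for the variance.

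There are finitely many root matrices of size $k$, so $\Delta\ge\epsilon/2$ when $\epsilon$ is small. Consequently, if the correlations tend to zero as $d$ grows, the signal stays within a constant factor of the independent case if and only if $\epsilon=O(d^{-1/2})$.

## 6 Summary

Among all Gaussian correlations and all Boolean rules, the inequality behind the end-to-end failure of [16] holds exactly for parities over root systems. For parity, every other fixed correlation matrix increases the mean signal by a factor of order at least $d$.

One case of the unbalanced problem remains open: $k$ even, $r\ge3$, and inputs not in general position. We have shown that the rule is parity there, but we have not classified the correlations. We have also not treated classifiers with a nonzero threshold, and the constants in Theorem 4 are not explicit. Finally, our lower bounds on the signal concern the best predictor. They do not assert that a particular network trains successfully.

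## A Proofs

### A.1 Proof of Theorem 1

Let $T$ map $g$ to the function $u\mapsto\mathbb E[h_ug]$ on the sphere. Then $TT^*$ is the integral operator with kernel (2). By the Funk–Hecke and Rodrigues formulas [4], it acts on spherical harmonics of degree $m$ as multiplication by $\lambda_m=\sum_jW_jc_{j,m}$. Here

$$c_{j,m}=\frac{j!}{2^s\,s!}\cdot\frac1{d(d+2)\cdots(d+j+m-2)}\quad\text{if }j=m+2s\text{ for an integer }s\ge0,$$

and $c_{j,m}=0$ otherwise. Thus $S_d=\sup_{m\ge0}\lambda_m$ and $V_d=\sup_{m\ge1}\lambda_m$.

For $j\ge m$ we have $c_{j,m+2}=\frac{j-m}{d+j+m}c_{j,m}\le c_{j,m}$. Hence $S_d=\max(\lambda_0,\lambda_1)$ and $V_d=\max(\lambda_1,\lambda_2)$. Finally,

$$c_{2i,0}=c_{2i-1,1}=M_i,\qquad c_{2i,2}=\tfrac{2i}{2i+1}M_{i+1}.$$

The bounds follow, since the maximum of two nonnegative numbers lies between half their sum and their sum. The last claim holds because $M_i$ decreases in $i$ and $M_i=\Theta(d^{-i})$ for fixed $i$. ∎

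### A.2 Proof of Lemma 1

Fix a nonconstant $\phi$, and let $Z\sim N(0,\Sigma)$. Consider the covariances of $\phi(\operatorname{sign}Z)$ with the $Z_i$ and with the $Z_iZ_j$. If one of them is nonzero, then $e_+\le2$.

These covariances are continuous on the convex set of correlation matrices and real-analytic in its interior. It therefore suffices to find one $\Sigma$, possibly singular, at which one of them is nonzero. Let $g_1,g_2$ be independent standard normal variables.

If $\phi(\alpha)\ne\phi(-\alpha)$ for some $\alpha$, take $Z=g_1\alpha$. The covariance with $Z_1$ is nonzero.

Otherwise $\phi$ is even and $k\ge2$. Choose $\alpha$ and $i$ such that flipping $\alpha_i$ changes $\phi(\alpha)$. Take $Z_i=\alpha_ig_1$, and $Z_j=\alpha_jg_2$ for $j\ne i$. Then $\phi(\operatorname{sign}Z)=\phi(\alpha)\operatorname{sign}(g_1g_2)$, whose covariance with $Z_iZ_j$ is $\pm2/\pi$. There are finitely many rules, so the lemma follows. ∎

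### A.3 Proof of Lemma 2

For $\alpha\in\{\pm1\}^k$, define

$$C_\alpha=\{z\in\mathbb R^r:\alpha_j\ell_j(z)>0\ \ \forall j\},\qquad O_\alpha=\{t\in\mathbb R^k:\alpha_jt_j>0\ \ \forall j\}.$$

The chambers are the nonempty sets $C_\alpha$. Let $A$ be the matrix with rows $a_j$, so that $\Sigma=AA^\top$. Expanding in principal minors, put

$$J(z,t)=\det\big(\operatorname{diag}(Az)+\operatorname{diag}(t)\Sigma\big)=\sum_{S\subseteq[k]}\det(\Sigma_{SS})\prod_{j\in S}t_j\prod_{j\notin S}\ell_j(z). \tag{4}$$

For chambers $C_\alpha$ and $C_\beta$, define

$$N(\alpha,\beta)=\int_{C_\alpha\times O_\beta}J(z,t)\,e^{-(\|z\|^2+\|A^\top t\|^2)/2}\,dz\,dt.$$

If $z_0\in C_\beta$ is a unit vector and $t\in O_\beta$, then

$$\|A^\top t\|\ge\langle t,Az_0\rangle\ge\|t\|_1\min_j|\ell_j(z_0)|.$$

So the integral converges absolutely.

*Diagonal terms.* On $C_\beta\times O_\beta$, every term of (4) is zero or has sign $\prod_j\beta_j$. The term $S=\emptyset$ is nonzero. Hence $N(\beta,\beta)$ has the strict sign $\prod_j\beta_j$.

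*Off-diagonal terms.* We claim that $N(\alpha,\beta)=0$ for $\alpha\ne\beta$. Let $\alpha\beta$ be the coordinatewise product, and define

$$\Phi:C_\alpha\times O_\beta\to\mathbb R^r\times O_{\alpha\beta},\qquad\Phi(z,t)=(w,\lambda),\qquad w=z-A^\top t,\quad\lambda_j=t_j\ell_j(z).$$

By the Schur complement formula, the Jacobian determinant of $\Phi$ is $J$. Expanding $\|w\|^2$ gives

$$\|z\|^2+\|A^\top t\|^2=\|w\|^2+2\sum_j\lambda_j. \tag{5}$$

The map $\Phi$ is proper. Indeed, the preimage of a compact set is bounded, by (5) and the lower bound on $\|A^\top t\|$. It also stays away from the boundary of the domain, because every $|t_j\ell_j(z)|$ is bounded below on it.

The domain and the target are open convex subsets of $\mathbb R^{r+k}$. So $\Phi$ has a degree $D$ [7, Section 4], meaning that

$$\int(\psi\circ\Phi)\,J=D\int\psi$$

for every smooth compactly supported $\psi$ on the target.

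Apply this to $\psi_n=\chi_n\exp(-\|w\|^2/2-\sum_j\lambda_j)$, where the cutoffs $0\le\chi_n\le1$ increase to $1$. By (5) and dominated convergence, the left side tends to the finite number $N(\alpha,\beta)$. Since $\alpha\ne\beta$, some $\lambda_j$ ranges over the negative half-line, so $\int\psi_n\to\infty$. This forces $D=0$, and the claim follows.

*Conclusion.* Let $F_\alpha$ be the value of $F$ on $C_\alpha$. By (4), $J(\cdot,t)-P$ has degree less than $k$. Hence $\mathbb E[F\,J(\cdot,t)]=\mathbb E[FP]$ for every $t$. Integrating over $O_\beta$ gives

$$F_\beta\,N(\beta,\beta)=\sum_\alpha F_\alpha\,N(\alpha,\beta)=(2\pi)^{r/2}\,\mathbb E[FP]\int_{O_\beta}e^{-\|A^\top t\|^2/2}\,dt.$$

Since $F\ne0$, we get $\mathbb E[FP]\ne0$, and $FP$ has the sign of $\mathbb E[FP]$ on every chamber.

If $H_i=H_j$ for some $i\ne j$, then $P/\ell_i^2$ is a polynomial of degree $k-2$ whose product with $F$ has constant strict sign. This contradicts orthogonality. ∎

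### A.4 Proof of Theorem 2

Statements 1 and 2 are equivalent by (2), because the $W_j$ are nonnegative and sum to $1$.

Assume statement 3. The reflection $\sigma_i$ permutes the hyperplanes other than $H_i$, so $R_i\circ\sigma_i=\pm R_i$. The sign is $+$, because $R_i$ does not vanish identically on $H_i$. Hence $P\circ\sigma_i=-P$.

Let $q$ be the orthogonal projection of $y$ onto the polynomials of degree less than $k$. The projection commutes with orthogonal maps, so $q\circ\sigma_i=-q$ for every $i$. Thus $q$ vanishes on $k$ distinct hyperplanes, and so $q=0$. This is statement 2.

Now assume statement 2. By Lemma 2, the hyperplanes are distinct and $f=\pm y$. Fix $i$. We have $P+P\circ\sigma_i=\ell_i(R_i-R_i\circ\sigma_i)$, and the second factor vanishes on $H_i$. Therefore

$$Q_i=\frac{P+P\circ\sigma_i}{\ell_i^2}$$

is a $\sigma_i$-invariant polynomial of degree at most $k-2$.

Let $E_i$ be the event $\{y=y\circ\sigma_i\}$. On $E_i$, the polynomial $Q_i$ has sign $y$, and $|Q_i|\ge|P|/\ell_i^2$. Off $E_i$ we have $y+y\circ\sigma_i=0$. By the invariance of $Q_i$,

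$$\mathbb E[yQ_i]=\tfrac12\mathbb E\big[(y+y\circ\sigma_i)Q_i\big]\ge\mathbb E\Big[\frac{|P|}{\ell_i^2}\mathbf 1_{E_i}\Big]. \tag{6}$$

Inequality (6) holds for every configuration. Under statement 2 its left side is zero, so $y\circ\sigma_i=-y$ almost everywhere. The hyperplanes across which $y$ changes sign are exactly $H_1,\dots,H_k$. Hence $\sigma_i$ permutes them. ∎

### A.5 Proof of Theorem 3

Apply Lemma 2 to $F=f-\mathbb Ef$, which has the same sign as $f$. We obtain that the hyperplanes are distinct, that $f=\pm y$, and that $\mathbb E[FP]\ne0$. The last fact gives $e_+=k$. If $k$ is odd, then $\mathbb Ey=0$ and Theorem 2 applies.

Now assume general position. If $r=1$, then $k=1$, which is case (a).

*Rank two.* Since $y$ is homogeneous of degree zero, $e_+\ge k$ holds exactly when its restriction to the unit circle has vanishing Fourier coefficients at frequencies $1,\dots,k-1$. This is so in case (b).

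Conversely, suppose that these coefficients vanish. Differentiating along the circle shows that the $k$ upward jumps and the $k$ downward jumps of $y$, viewed as complex numbers, have equal power sums of orders $1,\dots,k-1$.

Let $\sum_mp_m\zeta^{k-m}$ and $\sum_mq_m\zeta^{k-m}$ be the monic polynomials with these two sets of roots. By Newton's identities, $p_m=q_m$ for $m<k$. The sets are disjoint, so $p_k\ne q_k$. All roots have modulus one, so $p_{k-m}=p_k\overline{p_m}$ and $q_{k-m}=q_k\overline{q_m}$. Subtracting gives $p_m=q_m=0$ for $0<m<k$. Both sets are therefore regular $k$-gons, which is case (b).

*Rank at least three.* Let $U$ range over the polynomial vector fields of degree at most $k-2$. By the Hermite recurrence, $\langle z,U\rangle-\operatorname{div}U$ ranges over all mean-zero polynomials of degree less than $k$. By Lemma 3, $e_+\ge k$ is thus equivalent to

$$\sum_l\mathbb E_{H_l}\big[\operatorname{sign}(R_l)\langle a_l,U\rangle\big]=0\qquad\text{for all such }U. \tag{7}$$

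We claim that (7) is equivalent to the following condition.

(∗) For each $l$, the normalized projections of the other $k-1$ vectors onto $H_l$ form a root configuration.

If (∗) holds, every term of (7) vanishes by Theorem 2.

Conversely, assume (7) and fix $l$. Let $S\subseteq[k]\setminus\{l\}$ have size $k-r$. Let $v\ne0$ be orthogonal to the $r-1$ vectors $a_j$ with $j\notin S\cup\{l\}$. By general position, $\langle a_l,v\rangle\ne0$. Take

$$U=v\,q\prod_{j\in S}\ell_j,\qquad\deg q\le r-2.$$

Only the $l$-th term of (7) survives. So, on $H_l$, the function $\operatorname{sign}R_l$ is orthogonal to $q\prod_{j\in S}\ell_j$.

For $m\le k-r$, the products of $m$ distinct forms $\ell_j$ with $j\ne l$ span the homogeneous polynomials of degree $m$ on $H_l$. This follows by induction, since the $k-m\ge r$ forms missing from a product of $m-1$ of them span the linear forms on $H_l$.

As $r\ge3$, it follows that $\operatorname{sign}R_l$ is orthogonal to all homogeneous polynomials of degrees $k-3$ and $k-2$ on $H_l$. Multiplying a homogeneous polynomial by $\|z\|^2$ multiplies its correlation with $\operatorname{sign}R_l$ by a positive number. Hence all lower degrees are covered as well. Theorem 2, applied in $H_l$, now gives (∗).

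Condition (∗) clearly holds in case (a). It holds in cases (c) and (d) because a rotation of order $3$ or $5$ about each diagonal permutes the other diagonals cyclically.

It remains to show that (∗) has no other solutions. We use the following observation: two non-orthogonal members of a root configuration span a plane that contains a third member.

If $r\ge4$, no three of the projections in (∗) are coplanar. If $r=k=3$, there are only two of them. In both cases they are pairwise orthogonal. This means that $\Sigma_{ij}=\Sigma_{il}\Sigma_{jl}$ for all distinct $i,j,l$. Then $\epsilon=\max_{i\ne j}|\Sigma_{ij}|$ satisfies $\epsilon\le\epsilon^2$ and $\epsilon<1$, so $\Sigma=I$.

Finally, let $r=3$ and $k\ge4$. No three of the $a_j$ are coplanar, so by the observation $\Sigma$ is not a root matrix. Hence $k$ is even. By (∗), the $k-1$ intersection lines in each plane $H_l$ are equally spaced. Lemma 4 shows that $k\in\{4,6\}$ and that the arrangement is unique up to isometry. It is therefore (c) or (d). ∎

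### A.6 Proof of Theorem 4

We work in $\mathbb R^k$, which does not change the $W_j$. Let $\eta(a)=(\sum_{j<k}W_j)^{1/2}$. This is the maximum of $\mathbb E[yq]$ over polynomials $q$ of degree less than $k$ with $\|q\|\le1$.

**Upper bound on $\eta$.** Such polynomials satisfy $|q(z)|\le C(1+\|z\|)^k$. For unit vectors $b,b'$, the event that $\langle b,z\rangle$ and $\langle b',z\rangle$ have different signs is independent of $\|z\|$ and has probability $O(\|b-b'\|)$. Hence $\eta$ is Lipschitz in $a$. It vanishes on root configurations, so $\eta\le C\Delta$.

**Lower bound on $\eta$.** The space of configurations is compact, and by Theorem 2 the function $\eta$ vanishes only on root configurations. It therefore suffices to prove $\Delta=O(\eta)$ in a neighborhood of each root configuration $a^*$. Constants below may depend on $a^*$.

Write $\sigma_i^*a_j^*=s_{ij}a^*_{\pi_i(j)}$, where $s_{ij}=\pm1$ and $\pi_i$ is a permutation. Since $P^*\circ\sigma_i^*=-P^*$, we have $\prod_js_{ij}=-1$. For $a$ near $a^*$, let

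$$\delta=\max_{i,j}\|s_{ij}\sigma_ia_j-a_{\pi_i(j)}\|.$$

*Step 1: $\delta=O(\eta)$.* Fix $i$ attaining the maximum, and put $b_{\pi_i(j)}=s_{ij}\sigma_ia_j$. Then $-P\circ\sigma_i=\prod_l\langle b_l,\cdot\rangle$, so $\|P+P\circ\sigma_i\|=O(\delta)$. On polynomials of bounded degree, multiplication by $\ell_i^2$ is bounded below, uniformly in the unit vector $a_i$. Hence $\|Q_i\|=O(\delta)$, and the left side of (6) is $O(\eta\delta)$.

Choose $m$ with $\|b_m-a_m\|=\delta$. Fix a closed ball $B$ that is centered on $H_m^*$ and misses the other hyperplanes $H_l^*$. For $a$ close to $a^*$ and $l\ne m$, the forms $\langle a_l,z\rangle$ and $\langle b_l,z\rangle$ have the same sign on $B$ and are bounded away from zero.

Within $B$, the event $E_i$ is therefore $\{\langle a_m,z\rangle\langle b_m,z\rangle<0\}$, and $|P|/\ell_i^2\ge c|\langle a_m,z\rangle|$. By Lemma 5, the right side of (6) is at least $c'\delta^2$. This proves Step 1.

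*Step 2: $\Delta=O(\delta)$.* Let $\omega$ be a fixed word in the reflections $\sigma_i$, and let $\omega^*$ be the same word in the $\sigma_i^*$. By induction on its length,

$$\omega^*a_j^*=s\,a_l^*\ \text{ with }s=\pm1\quad\Longrightarrow\quad\|\omega a_j-s\,a_l\|=O(\delta). \tag{8}$$

We use the following facts [13, Sections 1.3 and 1.5]. After changing signs, some of the $a_j^*$ form a simple system. These vectors are linearly independent. Every $a_l^*$ is, up to sign, the image of one of them under a word in their reflections.

Let $a_i^*,a_j^*$ be distinct simple roots at angle $\theta^*$, and let $n$ be the order of $\sigma_i^*\sigma_j^*$. Let $\theta$ be the angle between $a_i$ and $a_j$. The rotation $(\sigma_i\sigma_j)^n$ moves $a_i$ by $2|\sin n\theta|$, which is $O(\delta)$ by (8). Since $\theta^*$ is a simple zero of $\sin n\theta$, we get $|\theta-\theta^*|=O(\delta)$.

So the Gram matrices of $a$ and $a^*$ on the simple indices differ by $O(\delta)$. The matrix square root is Lipschitz near a positive definite matrix. Hence there is an orthogonal map $O$ with $\|a_i-Oa_i^*\|=O(\delta)$ for all simple indices $i$.

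For these indices we also have $\sigma_i=O\sigma_i^*O^{-1}+O(\delta)$. By (8), it follows that $\|a_l-Oa_l^*\|=O(\delta)$ for every $l$. This proves Step 2, and with it the first display of the theorem.

**The signal.** Put $i_0=\lceil k/2\rceil$. By Cauchy–Schwarz and compactness,

$$\eta^2+W_k\ge(\mathbb E|P|)^2/\mathbb EP^2\ge c.$$

Only degrees congruent to $k$ modulo $2$ occur, and $M_{i_0-1}\ge(d/k)M_{i_0}$. Theorem 1 then gives

$$S_d(\Sigma)\ge\tfrac12M_{i_0}\big(W_k+d\eta^2/k\big)\ge c'M_{i_0}(1+d\eta^2).$$

It also gives $S_d(I)\asymp M_{i_0}$. This proves the lower bound on the ratio.

By Theorem 1 again, the upper bound follows if $W_{k-2i}=O(\epsilon^{2i})$ for $1\le i\le k/2$. We may assume that $\epsilon$ is small. Let $q$ be a monomial of degree at most $k-2i$, and consider

$$\Sigma\mapsto\mathbb E_{Z\sim N(0,\Sigma)}\Big[q(Z)\prod_j\operatorname{sign}Z_j\Big].$$

This function is smooth near $I$. A derivative of order $s$ of the Gaussian density with respect to $\Sigma$ equals the density times a polynomial of degree at most $2s$. So all derivatives of order $s<i$ vanish at $I$, and the function is $O(\epsilon^i)$.

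For $\Sigma$ near $I$, polynomials of degree at most $k$ and unit norm have bounded coefficients. Hence $W_{k-2i}^{1/2}=O(\epsilon^i)$, as required. ∎

## B Technical Lemmas

**Lemma 3.** *Suppose that the hyperplanes are distinct, and let $\mathbb E_{H_l}$ denote the standard Gaussian expectation on $H_l$. For every polynomial vector field $U$,*

$$\mathbb E\big[y\,(\langle z,U\rangle-\operatorname{div}U)\big]=\sqrt{2/\pi}\,\sum_l\mathbb E_{H_l}\big[\operatorname{sign}(R_l)\langle a_l,U\rangle\big].$$

*Proof.* Let $\gamma$ be the Gaussian density. The left side equals $-\int y\operatorname{div}(\gamma U)$. Apply the divergence theorem on each chamber. Crossing $H_l$ in the direction $a_l$ changes $y$ by $2\operatorname{sign}R_l$. The restriction of $\gamma$ to $H_l$ is $(2\pi)^{-1/2}$ times the standard Gaussian density of $H_l$. ∎

**Lemma 4.** *Let $n\ge3$ be odd. Consider $n+1$ planes through the origin of $\mathbb R^3$, no three sharing a line. Suppose that the $n$ intersection lines in each plane are equally spaced. Then $n\in\{3,5\}$, and for each of these values the arrangement is unique up to isometry.*

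*Proof.* The planes cut the unit sphere into a $4$-regular map whose edges all have length $\pi/n$. By Euler's formula, some face is a triangle. Its vertices $A,B,C$ form a basis, with pairwise inner products $c=\cos(\pi/n)$.

Consecutive vertices $v_0,v_1,\dots$ on any of the great circles satisfy

$$v_m=s_mv_1-s_{m-1}v_0,\qquad s_m=\frac{\sin(m\pi/n)}{\sin(\pi/n)}\in\mathbb Q(c). \tag{9}$$

So the vertices on the circles $AB$, $BC$ and $CA$ have coordinates in $\mathbb Q(c)$ with respect to this basis. Any other circle contains two non-parallel vertices of this kind, say $v_0$ and $v_m$. Solving (9) for $v_1$ shows that all its vertices have coordinates in $\mathbb Q(c)$ too.

*The case $n\ge7$.* Since $n-2$ is coprime to $2n$, there is an automorphism of $\mathbb Q(c)$ that sends $c$ to

$$c'=\cos\frac{(n-2)\pi}n=-\cos\frac{2\pi}n<-\frac12.$$

Apply it to the coordinates of all vertices and to the Gram matrix of $A,B,C$. The new matrix has eigenvalues $1-c',\,1-c',\,1+2c'$, so it defines a form of signature $(2,1)$. Linear dependence and independence are preserved. We thus obtain $n+1$ new planes, no three sharing a line.

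Each new plane is spanned by two unit vectors with inner product $c'$, so the form is positive definite on it. By (9), its intersection lines lie at angles $m(n-2)\pi/n$. They are again equally spaced.

The normals to the new planes are timelike. They give $n+1$ points of the hyperbolic plane, no three of them collinear. The tangent plane at the $l$-th point is the $l$-th new plane. The geodesic from there to the $j$-th point leaves orthogonally to the intersection line of planes $l$ and $j$. So at each point, the $n$ geodesics to the other points are equally spaced.

At a vertex of the convex hull, the $n$ directions lie in an open half-plane, so the exterior angle is $\pi/n$. The exterior angles thus sum to at most $(n+1)\pi/n<2\pi$. By Gauss–Bonnet, their sum exceeds $2\pi$ for every convex hyperbolic polygon. This is a contradiction.

*The case $n=3$.* The triangle $ABC$ is unique up to isometry. The fourth plane must contain the one remaining intersection line of each of the planes $AB$ and $AC$, and this determines it.

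*The case $n=5$.* Let $\kappa=2c$, so that $\kappa^2=\kappa+1$. Let $L$ be a linear form that defines one of the three remaining planes. By (9), each of the ratios

$$L(A)/L(B),\qquad L(B)/L(C),\qquad L(C)/L(A)$$

equals $s_m/s_{m-1}$ for some $m\in\{2,3,4\}$. It is therefore $\kappa$, $1$ or $\kappa^{-1}$.

Record the three exponents of $\kappa$. They sum to zero. Across the three planes, each of $1,0,-1$ occurs exactly once in each position. The triple $(0,0,0)$ cannot occur, since the other two triples would then have odd sums. So the triples are the cyclic shifts of $(1,0,-1)$, or the cyclic shifts of $(-1,0,1)$.

The plane with triple $(1,0,-1)$ contains the unit vertices $\kappa B-A$ and $\kappa C-A$. Their inner product is $\kappa^3/2-\kappa^2+1=\frac12$. Their angle is then $\pi/3$, which is not a multiple of $\pi/5$. Only the second choice remains, and it determines the arrangement. ∎

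**Lemma 5.** *Let $a^*\in\mathbb R^k$ be a unit vector, where $k\ge2$, and let $B$ be a ball centered on $(a^*)^\perp$. There is $c>0$ such that, for all unit vectors $a,b$ close enough to $a^*$,*

$$\int_{B\cap\{\langle a,z\rangle\langle b,z\rangle<0\}}|\langle a,z\rangle|\,dz\ge c\|a-b\|^2.$$

*Proof.* Write $b=a\cos\theta+v\sin\theta$, with $v$ a unit vector orthogonal to $a$. Let $4\varrho$ be the radius of $B$. For $a$ close to $a^*$, the ball $B$ contains a cylinder $\{z'+sa:z'\in B',\ |s|\le\varrho\}$, where $B'\subset a^\perp$ is a ball of radius $\varrho$.

Above $z'$, the two forms have different signs when $s$ lies between $0$ and $-\langle v,z'\rangle\tan\theta$. For small $\theta$, this segment lies in the cylinder. The integral is therefore at least

$$\tfrac12\tan^2\theta\int_{B'}\langle v,z'\rangle^2\,dz'.$$

The last integral is bounded below by a positive constant that depends only on $\varrho$ and $k$. Finally, $|\tan\theta|\ge\|a-b\|$. ∎
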